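# On the Necessity and Sufficiency of Gradual Scheduling in Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyna-style reinforcement learning trains a policy on a mixture of real and model-generated transitions. Lai et al. (2021) proposed that the share of real transitions, the *real ratio* $\beta$, should rise gradually during training. We show that a gradual rise is both necessary and sufficient for polynomial sample complexity in the following setting. Rollouts draw each transition from the environment with probability $\beta$. The policy class represents the entropy-regularized optimal policy of each mixture and is identifiable from the start states. Bellman completeness is not assumed.

Let $H$ be the effective horizon, and let $\Delta$ be the largest jump in $\arcsin\sqrt\beta$ that a schedule needs in order to climb from $0$ to $1$. For problems of size $N$, the minimax number of rollouts is $N^{\Theta(1+H\Delta^2)}$ when $\Delta\le\pi/4$, and at least exponential in $H$ otherwise. Thus all constant and decreasing schedules are exponentially costly, $\Theta(\sqrt H)$ stages are necessary and sufficient, and the cosine schedule is optimal. For a model of Hellinger error $\sigma$, the term $H\Delta^2$ becomes $\sigma^2H\Delta^2$, up to a logarithmic factor in the exponent. The lower bound holds for every learner and every closed-loop controller of the ratio.

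## 1 Introduction

Model-based reinforcement learning uses a model of the environment to supplement expensive real experience. Dyna-style algorithms [20], such as MBPO [10], give both kinds of transitions to a model-free learner. Their performance depends on the real ratio and on how it changes during training.

Lai et al. [12] made this schedule an object of study. They bounded the error of fitted value iteration when each transition is real with probability $\beta$, and observed that the bound favors a larger $\beta$ when there are more real samples. Their learned controller, AutoMBPO, also chose increasing schedules. They concluded that the real ratio should increase gradually.

Their analysis leaves this conclusion unproved. An upper bound cannot show that other schedules are worse. The bound also concerns a run with a single ratio, so it does not address the order of the ratios or the size of the steps. Finally, it requires a small inherent Bellman error, and under that assumption a learner can succeed with real data from the start.

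We determine the cost of a schedule when only optimal policies are assumed representable.

1. **Gradual schedules suffice.** Soft policy iteration can follow the optimal policy from the model to the environment with polynomially many rollouts, however inaccurate the model is (Theorem 4.1).
2. **Gradual schedules are necessary.** On a hard family, the ratios used by any efficient learner must contain a slowly increasing sweep from $0$ to $1$ (Theorem 5.1). The model is known and is the same throughout the family. Even so, pretraining in it and then fine-tuning on real data takes exponentially many rollouts.
3. **The exponents match.** The two bounds give the cost of a schedule, the number of stages needed, and their best placement (Corollary 6.1).

## 2 Related Work

Kalweit and Boedecker [11] adapt the real ratio to the critic's uncertainty, while MBPO [10] fixes it. Barkley and Fridovich-Keil [4] report tasks on which imaginary data hurt. Di Castro Shashua et al. [7] analyze learning from mixed simulated and real samples. Rakhsha et al. [19] correct a model with real Bellman backups. These works give no lower bounds for schedules.

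Polynomial guarantees with function approximation usually assume Bellman completeness [16], or that the values of all policies encountered can be approximated [2, 13]. With only a linear optimal value function, learning can take exponentially many samples [22, 23]. Our lower bound borrows two devices from [22, 23]: nearly orthogonal action features, and continuation probabilities that are affine in their inner products. Extrapolation from a core set follows [3, 13].

Our upper bound is a continuation method, and that idea is not new. Soft policy iteration converges quadratically near the optimum [5]. Perdomo et al. [18] anneal the discount factor in linear control, and Li et al. [14] follow a curriculum of rewards in tabular problems. The closest work is by van der Laan and Kallus [21], who combine occupancy reweighting with temperature annealing to avoid Bellman completeness. Spacing intermediate distributions by Fisher information is classical [8], and it gives the cosine schedule in masked diffusion [24]. Low-degree importance weights appear in causal inference [6].

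The present work departs from these in three ways. First, it proves that the curriculum and its order are necessary for all learners, whereas the separations in [1, 14] concern particular training methods. Second, it gives matching bounds as a function of the schedule. Third, it shows how the accuracy of the model determines the permissible speed.

## 3 Preliminaries

### 3.1 Entropy-Regularized Reinforcement Learning

Each state has a finite set of at most $A$ actions. The environment $T(\cdot\mid s,a)$ and the model $\hat T(\cdot\mid s,a)$ are distributions of a reward $r\in[0,1]$ and a next state $s'$. The discount factor is $\gamma$, and $H=1/(1-\gamma)$. The $\beta$-mixture is
$$T_\beta=\beta T+(1-\beta)\hat T .$$
The model has *error* $\sigma\in(0,1]$ if $\frac12\int(\sqrt{dT}-\sqrt{d\hat T})^2\le\sigma^2$ at every $(s,a)$. Every model satisfies this with $\sigma=1$.

As in SAC [9], the learner used by MBPO, we add an entropy bonus. The temperature $\alpha\in(0,1]$ is normalized so that $\alpha\log A\le1$. Under $T_\beta$, put
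$$V^\pi_\beta(s)=\mathbb E\sum_{t\ge0}\gamma^t\big(r_t+\alpha\mathcal H(\pi(\cdot|s_t))\big),\qquad Q^\pi_\beta(s,a)=\mathbb E\big[r+\gamma V_\beta^\pi(s')\big].$$
Both $V^\pi_\beta$ and $r+\gamma V^\pi_\beta$ lie in $[0,2H]$. The optimal values satisfy $V_\beta(s)=\alpha\log\sum_ae^{Q_\beta(s,a)/\alpha}$.

For a function $f$, let $\pi_f(a|s)\propto e^{f(s,a)/\alpha}$. The optimal policy is $\pi_{Q_\beta}$. Only differences between actions affect $\pi_f$, so we use the seminorm
$$\|f\|=\sup_{s,a,a'}|f(s,a)-f(s,a')| .$$

### 3.2 Rollouts and Schedules

A *rollout at ratio $\beta$* begins at a chosen state in a start set $\mathcal S_0$. Each transition independently comes from $T$ with probability $\beta$ and from $\hat T$ otherwise. The learner chooses the actions and the length, and sees which transitions were real. This extends the $\beta$-mixture sampling of [12] from one step to many.

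A *schedule* is a sequence $(\beta_1,\dots,\beta_K)$ of stages. The learner may draw any number of rollouts at each stage but cannot return to an earlier one.

Define the *angle* of a ratio by $\vartheta(\beta)=\arcsin\sqrt\beta$. The **gap** of a schedule is
$$\Delta=\min_{j_1<\dots<j_q}\ \max_{0\le l\le q}|\vartheta_{l+1}-\vartheta_l|,\qquad \vartheta_0=0,\quad\vartheta_l=\vartheta(\beta_{j_l}),\quad\vartheta_{q+1}=\frac\pi2 ,$$
where the minimum is over all subsequences. For an increasing schedule, $\Delta$ is the largest jump in angle. For a constant or decreasing schedule, $\Delta\ge\pi/4$.

### 3.3 Problem Class

Let $\mathcal F$ be a class of functions and $N\ge28$ an integer.

**Assumption 1 (Realizability along the path).** For each $\beta\in[0,1]$, some $f\in\mathcal F$ has $\|f-Q_\beta\|\le N^{-5}$.

**Assumption 2 (Core set).** There are $\kappa\ge1$ and a finite set $\mathcal C$ of triples $(s,a,a')$ with $s\in\mathcal S_0$ such that $\|f-f'\|\le\kappa\|f-f'\|_{\mathcal C}$ for all $f,f'\in\mathcal F$. Here $\|\cdot\|_{\mathcal C}$ restricts the supremum to $\mathcal C$.

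A *problem of size $N$* satisfies both assumptions with $H,1/\alpha,\kappa,|\mathcal C|\le N$. The learner knows everything except $T$, so it knows $Q_0$. It *succeeds* if its output $\pi$ satisfies $V_1-V_1^\pi\le1/N$ at every state. We assume that best fits in $\|\cdot\|_{\mathcal C}$ exist, as they do for finite or linear classes.

For a $d$-dimensional linear class with a compact set of feature differences, a maximum-volume basis of those differences gives $|\mathcal C|,\kappa\le d$ [3]. Assumption 2 then holds if $\mathcal S_0$ contains the corresponding states.

Assumption 1 concerns only the representation. It places no structural restriction on the dynamics.

**Proposition 3.1.** For every environment, model and $\epsilon_0\in(0,1/2]$, some linear class of dimension $O(H^3\alpha^{-1}\log(1/\epsilon_0))$ approximates every $Q_\beta$ within $\epsilon_0$.

*Proof.* See Appendix C.

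## 4 Analysis of Real Ratio Schedules

The algorithm keeps a *target ratio* $x$, which moves from $0$ to $1$ in small steps. It performs one policy update per step. We begin with the error of one update.

**Lemma 4.1 (Error after one iteration).** Let $\epsilon=\|f-Q_x\|$. Then $0\le V_x-V_x^{\pi_f}\le H\epsilon^2/(8\alpha)$. Suppose that $\hat q$ is within $N^{-5}$ of $Q_x^{\pi_f}$ at every pair occurring in $\mathcal C$, and that $f^+$ minimizes $\|f^+-\hat q\|_{\mathcal C}$ over $\mathcal F$. Then
$$\|f^+-Q_x\|\le\frac{\kappa H\epsilon^2}{4\alpha}+7\kappa N^{-5}.$$

*Proof.* See Appendix A.1.

A schedule may have far fewer stages than there are targets. We must therefore evaluate a policy at ratio $x$ from rollouts at another ratio $\beta\in(0,1)$. Take a rollout of length $k$ that starts with $(s,a)$ and then follows $\pi$. Let $B_t$ indicate that transition $t$ was real, and define
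$$R=r_0+\sum_{t=1}^{k-1}\gamma^t\big(r_t+\alpha\mathcal H(\pi(\cdot|s_t))\big),\qquad z_t=\frac{(x-\beta)(B_t-\beta)}{\beta(1-\beta)},\qquad W_J=\sum_{j\le J}S_j(z_0,\dots,z_{k-1}).$$
Here $S_j$ is the $j$th elementary symmetric polynomial. The ordinary importance weight is $W_k=\prod_t(1+z_t)$. When the model is accurate, its high-degree terms add much variance and little to the mean, so we drop them.

**Lemma 4.2 (Evaluation at another ratio).** Let $\zeta\in(0,1]$ and $\eta\in(0,1)$, and put
$$\chi^2=\frac{(x-\beta)^2}{\beta(1-\beta)},\qquad\Gamma=2k\chi^2\sigma^{2-2\zeta}+2\log\frac1\eta,\qquad J=\Big\lfloor\frac{\Gamma}{\zeta\log\sigma^{-2}}\Big\rfloor,$$
with $J=k$ if $\sigma=1$. Then
$$\big|\mathbb E_\beta[W_JR]-Q^\pi_x(s,a)\big|\le2H(\eta+\gamma^k),\qquad\mathbb E_\beta[W_J^2]\le e^{\Gamma/\zeta}.$$

*Proof.* See Appendix A.2.

Suppose that $\Delta\le\pi/4$. Take a subsequence attaining the gap, and keep its successive record angles in $(0,\pi/2)$. These cut $[0,\pi/2]$ into intervals of length at most $\Delta$. Assign to $x$ the stage at the endpoint nearer $\pi/4$ of the first interval containing $\vartheta(x)$.

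**Algorithm 1.**

1. Fit $f_0\in\mathcal F$ to $Q_0$ in $\|\cdot\|_{\mathcal C}$. Set $G=8N^5$, $k=\lceil7H\log N\rceil$ and $\eta=N^{-7}$.
2. For $i=1,\dots,G$:
   - Set $x=i/G$ and advance to its assigned stage.
   - At each pair in $\mathcal C$, run rollouts of $\pi_{f_{i-1}}$. Let $\hat q$ be a median-of-means estimate of $\mathbb E[W_JR]$ with accuracy $N^{-5}/2$.
   - Fit $f_i\in\mathcal F$ to $\hat q$ in $\|\cdot\|_{\mathcal C}$.
3. Return $\pi_{f_G}$.

**Theorem 4.1 (Gradual schedules suffice).** Let a schedule have gap $\Delta\le\pi/4$, and let $\zeta\in(0,1]$. On every problem of size $N$ and model error $\sigma$, Algorithm 1 succeeds with probability at least $1-\delta$ using
$$N^{O\left((1+\sigma^{2-2\zeta}H\Delta^2)/\zeta\right)}\log(2/\delta)$$
rollouts of length $O(H\log N)$. The implied constants are absolute.

*Proof.* See Appendix A.3.

**Remark.** The choice $\zeta=1$ gives the exponent $O(1+H\Delta^2)$ for any model. The choice $\zeta=1/\log(e/\sigma^2)$ gives $O\big((1+\sigma^2H\Delta^2)\log(e/\sigma^2)\big)$.

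If the schedule is $\beta_i=i/G$, one can sample at the target itself and omit the weights. The method is then ordinary soft policy iteration on mixed data. The values of an arbitrary policy may be far from $\mathcal F$, but those of a nearly optimal policy are quadratically close to it. A gradual schedule keeps the learner among such policies.

## 5 Limits of Hyper-Controllers

### 5.1 Closed-Loop Formulation

AutoMBPO chooses the ratio from the current state of training. To cover all such controllers, we let the learner choose the ratio of each rollout as an arbitrary randomized function of its history. The *realized gap* is the gap of the resulting sequence of ratios.

### 5.2 Lower Bounds

**Theorem 5.1 (Gradual schedules are necessary).** There is an absolute constant $D_0$ with the following property. Let $\Delta\in(0,\pi/2]$, $D=\sigma^2H\Delta^2\ge D_0$ and $N\ge H^8$. There is a finite family of problems of size $N$ and model error $\sigma$, sharing one model and one linear class, such that every learner using at most $n\ge1$ rollouts has
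$$\Pr[\text{success, with realized gap at least }\Delta]\le6n\,N^{-D/1024}$$
on a uniformly random member. A learner that uses only the ratios $0$ and $1$ needs $\exp(\Omega(N^{1/3}))$ rollouts to succeed with probability $2/3$.

*Proof.* See Appendix B.

**Remark.** The family hides a chain of optimal actions. Each can be learned only after the preceding one, and only from rollouts whose real ratio lies in its own window. The main difficulty is to keep the optimal policy representable at every ratio, including the ratios at which it changes from uniform to nearly deterministic.

The entropy bonus and the intermediate ratios in Assumption 1 are both needed.

**Proposition 5.1.** Let $2\le H\le N$, with $N$ sufficiently large. Suppose that either (i) $\alpha=0$ is allowed, or (ii) Assumption 1 is required only at $\beta\in\{0,1\}$. Then success with probability $2/3$ requires $\exp(\Omega(N^{1/3}))$ real transitions in the worst case, even if $T$ can be queried at arbitrary pairs.

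*Proof.* See Appendix B.1.

## 6 Comparison of Schedules

The *cost* of a schedule is the least $n$ such that some learner following it succeeds on every problem of size $N$, with probability $2/3$, within $n$ rollouts.

**Corollary 6.1.** Let $\sigma=1$ and $N\ge\max\{28,H^8\}$. A schedule with gap $\Delta\le\pi/4$ has cost
$$N^{\Theta(1+H\Delta^2)}.$$
Every other schedule has cost at least $N^{\Omega(H)}$.

*Proof.* See Appendix B.5.

| Schedule | Gap | Cost |
|---|---|---|
| Constant or decreasing | at least $\pi/4$ | at least $N^{\Omega(H)}$ |
| Linear, $\beta_j=j/K$, $K\ge2$ | $\arcsin K^{-1/2}$ | $N^{\Theta(1+H/K)}$ |
| Cosine, $\beta_j=\sin^2\frac{\pi j}{2K+2}$ | $\pi/(2K+2)$ | $N^{\Theta(1+H/K^2)}$ |

Any sequence with at most $K$ distinct ratios has gap at least $\pi/(2K+2)$. The cosine schedule therefore has the best exponent up to a constant factor, even among closed-loop controllers using $K$ ratios. It reaches polynomial cost with $\Theta(\sqrt H)$ stages, whereas the linear schedule needs $\Theta(H)$. Running either schedule backwards makes its cost exponential.

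A better model permits a faster schedule. For $N\ge H^8$, polynomial cost requires $K+1=\Omega(\sigma\sqrt H)$ by Theorem 5.1. By Theorem 4.1, $K=\lceil\sigma^{1-\zeta}\sqrt H\rceil$ cosine stages suffice for any fixed $\zeta\in(0,1]$.

## 7 Conclusion

When optimal policies are representable along the mixing path, the gap of a real ratio schedule determines whether learning is polynomial. This proves a precise form of the principle proposed by Lai et al. and identifies the best schedule.

The results concern a fixed model and rollouts in which the environment can continue from an imagined state. They do not analyze MBPO's replay buffers or model retraining. Theorem 5.1 excludes resets in the middle of a rollout, since resets let a learner manufacture any ratio by discarding transitions. Like [22, 23], its construction uses exponentially many actions. The case of few actions and the factor $\log(e/\sigma^2)$ remain open.

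## Appendix A: Proofs of the Upper Bound

### A.1 Proof of Lemma 4.1

Write $\pi=\pi_f$ and $\pi^*=\pi_{Q_x}$. Since $\alpha\log\pi^*=Q_x-V_x$,
$$V_x(s)=\sum_a\pi(a|s)Q_x(s,a)+\alpha\mathcal H(\pi(\cdot|s))+\alpha\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s)\big).$$
Subtract the Bellman equation of $\pi$. This shows that $V_x-V^\pi_x$ is the expected discounted sum of the last term, which is the soft suboptimality identity of [15].

At a fixed state, $X=(Q_x-f)/\alpha$ has range at most $\epsilon/\alpha$. Hoeffding's lemma gives
$$\mathrm{KL}(\pi\|\pi^*)=\log\mathbb E_\pi e^X-\mathbb E_\pi X\le\frac{\epsilon^2}{8\alpha^2}.$$
This proves the first claim and also gives $\|Q_x-Q_x^\pi\|\le H\epsilon^2/(8\alpha)$.

Let $f^*$ approximate $Q_x$ as in Assumption 1. Then
$$\|f^*-\hat q\|_{\mathcal C}\le u:=\frac{H\epsilon^2}{8\alpha}+3N^{-5}.$$
By minimality, $\|f^+-f^*\|_{\mathcal C}\le2u$. Assumption 2 yields $\|f^+-Q_x\|\le2\kappa u+N^{-5}$, which implies the second claim. ∎

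### A.2 Proof of Lemma 4.2

Put $\Lambda=2k\chi^2$ and $\tau=\sigma^{2-2\zeta}\le1$. Since $W_k$ is the likelihood ratio of the labels $B_t$, we have $\mathbb E_\beta[W_kR]=\mathbb E_x[R]$. This is within $2H\gamma^k$ of $Q_x^\pi(s,a)$.

The $z_t$ are independent, with mean zero and variance $\chi^2$. Hence
$$\mathbb EW_J^2=\sum_{j\le J}\binom kj\chi^{2j}\le\tau^{-J}e^{\tau\Lambda}\le e^{(1-\zeta)\Gamma/\zeta+\Gamma}=e^{\Gamma/\zeta}.$$
If $\sigma=1$, then $J=k$ and the proof is complete. Assume now that $\sigma<1$.

Let $p_t$ and $\hat p_t$ be the densities of transition $t$ under $T$ and $\hat T$, and put $\bar p_t=\beta p_t+(1-\beta)\hat p_t$. Given all states, actions and rewards, the labels are independent and $B_t=1$ with probability $\beta p_t/\bar p_t$. The conditional mean of $z_t$ is therefore
$$y_t=(x-\beta)\frac{p_t-\hat p_t}{\bar p_t}.$$
By multilinearity,
$$\mathbb E[(W_k-W_J)R]=\mathbb E\Big[R\sum_{j>J}S_j(y_0,\dots,y_{k-1})\Big].\tag{1}$$

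The $y_t$ are martingale differences. Cauchy–Schwarz gives $(\sqrt p+\sqrt{\hat p})^2\le\bar p/(\beta(1-\beta))$. Their conditional variances are thus bounded by
$$(x-\beta)^2\int\frac{(p-\hat p)^2}{\bar p}\le\chi^2\int(\sqrt p-\sqrt{\hat p})^2\le v:=2\sigma^2\chi^2.$$
This is the Hellinger bound on the contraction of a binary-input channel; compare [17].

For integers $j$, let $U_j^t=\sum_{i\ge j}S_i(y_0,\dots,y_{t-1})$, with $S_i=0$ for $i<0$. Then $U_j^{t+1}=U_j^t+y_tU_{j-1}^t$, so
$$\mathbb E(U_j^{t+1})^2\le\mathbb E(U_j^t)^2+v\,\mathbb E(U_{j-1}^t)^2 .$$
Induction on $t$ and Pascal's rule give $\mathbb E(U_j^t)^2\le\sum_{i\ge j}\binom tiv^i$. Consequently,
$$\mathbb E(U^k_{J+1})^2\le\sum_{i>J}\frac{(\sigma^2\Lambda)^i}{i!}\le\sigma^{2\zeta(J+1)}e^{\tau\Lambda}\le e^{-\Gamma+\tau\Lambda}=\eta^2 .$$
Since $0\le R\le2H$, the quantity in (1) has absolute value at most $2H\eta$. ∎

### A.3 Proof of Theorem 4.1

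**Stages.** Consecutive intervals share an endpoint, so the assigned stage never moves backwards. Since $\Delta\le\pi/4$, the chosen endpoint $\vartheta$ is never $0$ or $\pi/2$. It is therefore a stage with $\beta\in(0,1)$.

The derivative of $\sin^2\theta$ is $\sin2\theta$, and $\beta(1-\beta)=\frac14\sin^22\vartheta$. If the interval does not contain $\pi/4$, then $\sin2\theta$ is largest at the chosen endpoint, and $\chi^2\le4\Delta^2$. Otherwise $|\vartheta-\pi/4|\le\pi/8$, so $\sin^22\vartheta\ge\frac12$ and $\chi^2\le8\Delta^2$.

**Estimation.** By Lemma 4.2, the bias is at most $4HN^{-7}\le N^{-5}/2$. The variance is at most $4N^2e^{\Gamma/\zeta}$, where
$$\Gamma\le(128\,\sigma^{2-2\zeta}H\Delta^2+14)\log N .$$
For variance $v$, median of means attains accuracy $\xi$ with probability $1-\delta'$ from $O((1+v/\xi^2)\log(2/\delta'))$ samples. There are at most $2NG$ estimates. By a union bound, the stated number of rollouts makes all of them accurate to $N^{-5}$ with probability at least $1-\delta$.

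**Tracking.** The soft Bellman operator of $T_x$ is a $\gamma$-contraction, and it moves $Q_{x'}$ by at most $2H|x-x'|$ in the supremum norm. Hence $\|Q_x-Q_{x'}\|\le4H^2|x-x'|$.

Put $\varrho=1/(2N^3)$. We claim that $\|f_i-Q_{i/G}\|\le\varrho$ for all $i$. The fitting argument of A.1 gives $\|f_0-Q_0\|\le3\kappa N^{-5}\le\varrho$. If the claim holds at $i-1$, then
$$\|f_{i-1}-Q_{i/G}\|\le\varrho+4H^2/G\le2\varrho.$$
Lemma 4.1 and $N\ge28$ give
$$\|f_i-Q_{i/G}\|\le N^3\varrho^2+7N^{-4}\le\varrho .$$
Finally, $V_1-V_1^{\pi_{f_G}}\le H\varrho^2/(8\alpha)\le1/N$. ∎

## Appendix B: Proofs of the Lower Bounds

Put $p=\lfloor N^{1/3}\rfloor$ and $M=\lfloor e^{p/10^4}\rfloor$. There are unit vectors $v_1,\dots,v_M\in\mathbb R^p$ with $|\langle v_a,v_u\rangle|\le1/50$ for $a\ne u$. Indeed, a pair of normalized random sign vectors violates this with probability at most $2e^{-p/5000}$, and a union bound applies.

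Define $\rho(a,u)=\langle v_a,v_u\rangle\mathbf 1_{a\ne u}$. We will repeatedly use
$$\rho(u,w)+\mathbf 1_{u=w}=\langle v_u,v_w\rangle.\tag{2}$$

### B.1 Proof of Proposition 5.1

The states and actions are $[M]$, and $w\in[M]$ is a uniformly random secret. Action $u$ leads to state $u$ under both kernels. The model pays zero. At $(a,u)$, the environment pays
$$\tfrac14+\tfrac12\big(\rho(a,u)+\gamma\mathbf 1_{u=w}\big).$$
By (2), the backup of $V(a)=C+\frac\beta2\rho(a,w)$ at ratio $\beta$ is
$$Q(a,u)=\tfrac\beta4+\gamma C+\tfrac\beta2\big(\rho(a,u)+\gamma\langle v_u,v_w\rangle\big).$$
Action $w$ maximizes this by a margin of at least $\beta/5$. For a suitable $C$, we have $Q(a,w)=V(a)$.

For $\alpha=0$, this $Q$ is therefore optimal. Up to a constant, it is linear in $(\rho(a,u),v_u)$ at every ratio. For $\alpha=1/N$, the function $Q_0$ is constant. At $\beta=1$, the soft Bellman residual of $V$ is at most $\alpha Me^{-N/5}$, so $\|Q_1-Q\|\le2H\alpha Me^{-N/5}\le N^{-5}$.

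In both cases, a successful policy gives $w$ probability at least $1/2$ at state $1$. A query only tests whether $u=w$. Thus $n$ queries give success probability at most $(n+2)/M$. ∎

### B.2 The Hard Family

We take $D_0\ge6144$ sufficiently large. Since $\sigma^2H\ge D_0/3$ and $N\ge H^8$, this makes $\sigma^2H$, $H$ and $N$ larger than any required absolute constant. Set
$$\alpha=\frac1N,\qquad L=\Big\lceil\frac{3\pi}{2\Delta}\Big\rceil-2,\qquad\omega=\frac{\pi}{2L+4},\qquad m=\Big\lceil\frac{\sigma^2H\log N}{16}\Big\rceil .$$
Then $1\le L\le\sqrt H$ and $\Delta/4\le\omega\le\Delta/3$. Also,
$$\delta_1:=e^{-m\omega^2/4}\le N^{-D/1024}\le N^{-6}.$$

A problem is indexed by secrets $(w_1,\dots,w_L)\in[M]^L$. It has decision states, lazy states, and an absorbing terminal state with reward zero. Only decision states have more than one action, and they form $\mathcal S_0$.

**Lazy states.** Under either kernel, a lazy state stays put with reward zero with probability $1-\sigma^2$. Otherwise it *fires*, following a rule that may depend on whether the transition is real. To *pay* $y$ means to give reward $\gamma y$. The value of a lazy state is then $\lambda$ times the expected sum of the payment and the next value upon firing, where
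$$\lambda=\frac{\gamma\sigma^2}{1-\gamma+\gamma\sigma^2}\ge e^{-2/(\sigma^2H)}.$$
In particular, $\lambda^{m+1}\ge\frac12N^{-1/8}$, and $\nu:=\gamma\lambda/4$ lies in $[\frac15,\frac14]$.

**Counters.** A counter is a chain of lazy states that records how many of $m$ firings were real. Its *reading* $\hat\vartheta$ is the angle of the real fraction. It then fires once more, possibly pays, and terminates.

For Bernoulli distributions, Jensen's inequality gives
$$\mathrm{KL}(x\|\beta)\ge-2\log\cos\big(\vartheta(x)-\vartheta(\beta)\big)\ge\big(\vartheta(x)-\vartheta(\beta)\big)^2 .$$
The Chernoff bound therefore gives, at ratio $\beta$,
$$\Pr[\hat\vartheta\ge\vartheta(\beta)+\omega/2]\le\delta_1,\qquad\Pr[\hat\vartheta\le\vartheta(\beta)-\omega/2]\le\delta_1.\tag{3}$$

There are two kinds of counter. Each pays only if its last firing is real.

- $\mathrm{Hold}(j,y)$ pays $y$ if $\hat\vartheta\ge(j+1)\omega$.
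- $\mathrm{Hint}(j,b)$ pays $\ell_j(b)=\frac12(1+\langle v_b,v_{w_j}\rangle)$ if $j\omega\le\hat\vartheta<(j+1)\omega$. Its states record $j$ and $b$, but not the payment.

Their initial values are $h_jy$ and $z_j\ell_j(b)$, where
$$h_j=\beta\lambda^{m+1}\Pr[\hat\vartheta\ge(j+1)\omega],\qquad z_j=\beta\lambda^{m+1}\Pr[j\omega\le\hat\vartheta<(j+1)\omega].$$
We set $\ell_j(\varnothing)=0$ and $z_{L+1}=0$.

**Decision states.** A decision state $(j,a,b)$ has a level $j\in[L]$, a previous action $a\in[M]$, and a carried action $b\in[M]\cup\{\varnothing\}$. At level $L$, only $b=\varnothing$ occurs. Put
$$g_1=\tfrac1\nu-\tfrac12\le4.5,\qquad g(a,u)=\tfrac12+g_1\rho(a,u)\in[0.41,0.59].$$
Under both kernels, action $u\in[M]$ leads with reward zero to a lazy state $(j,a,b,u)$. When that state fires, it pays zero and chooses one of four branches uniformly.

1. Go to $(j,u,b)$ with probability $g(a,u)$, and to $(j,u,\varnothing)$ otherwise.
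2. Go to $(j-1,1,u)$ if $j\ge2$, and to $\mathrm{Hint}(1,u)$ if $j=1$.
3. If the firing is real, go to $\mathrm{Hold}\big(j,\frac12(1+\rho(a,u)+\nu\mathbf 1_{u=w_j})\big)$.
4. If the firing is real, $u=w_j$ and $b\ne\varnothing$, go to $\mathrm{Hint}(j+1,b)$ with probability $g(a,u)$.

All unspecified cases terminate. The model does not depend on the secrets. The two kernels are within $\sigma^2$ in total variation, and hence within $\sigma^2$ in squared Hellinger distance.

**Features.** Use one block of coordinates per level. At $((j,a,b),u)$, block $j$ is
$$\big(\rho(a,u),\ \ v_u,\ \ \mathbf 1_{b\ne\varnothing}\,g(a,u)\,(1,v_b)\otimes(1,v_u)\big).$$
All other features are zero. The dimension is $L(1+p+(p+1)^2)\le N$. A maximum-volume basis gives Assumption 2, with a core set that does not depend on the secrets.

### B.3 Realizability at Every Ratio

Fix $\beta$. For a function $V$ on decision states, put $E_j(u)=V(j-1,1,u)$ for $j\ge2$, and $E_1(u)=z_1\ell_1(u)$. The backup of $V$ at $((j,a,b),u)$ is
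$$\begin{aligned}\mathcal Q[V]=\nu\Big\{&g(a,u)V(j,u,b)+(1-g(a,u))V(j,u,\varnothing)+E_j(u)\\&+\tfrac{\beta h_j}2\big(1+\rho(a,u)+\nu\mathbf 1_{u=w_j}\big)+\beta z_{j+1}\,g(a,u)\,\ell_{j+1}(b)\,\mathbf 1_{u=w_j}\Big\}.\end{aligned}\tag{4}$$
The map $\mathcal Q$ is Lipschitz in the supremum norm with constant $2\nu\le\frac12$. On decision states, $V_\beta$ is the fixed point of $V\mapsto\alpha\log\sum_ue^{\mathcal Q[V]/\alpha}$.

We construct an approximate fixed point $\tilde V$, level by level. Call level $j$ *active* if $\vartheta(\beta)\ge(j+\frac12)\omega$. The active levels form an initial segment. With $Z_j=\beta z_{j+1}/g_1$, put
$$\tilde V(j,a,b)=\begin{cases}C_j+\frac{\nu\beta h_j}2\rho(a,w_j)+Z_j\,g(a,w_j)\,\ell_{j+1}(b),&j\text{ active},\\ C_j,&j\text{ inactive}.\end{cases}$$
The constants $C_j$ are chosen below, in increasing order of $j$.

For this $\tilde V$, the function $E_j(u)$ is a constant plus $c_j\ell_j(u)$, with $c_j\ge0$. If $j$ is active, then $c_j$ equals $z_1$ for $j=1$ and $Z_{j-1}g(1,w_{j-1})$ for $j\ge2$. In either case, $c_j\ge\beta z_j/11$.

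**Inactive levels.** By (3), $h_j,z_{j+1}\le\delta_1$. Thus $\mathcal Q[\tilde V]$ is within $\delta_1$ of
$$\tilde Q=\nu\big(C_j+E_j(u)\big).$$
Choose $C_j$ to solve $(1-\nu)C_j=\alpha\log\sum_ue^{\nu E_j(u)/\alpha}$. The fixed-point residual on this level is then at most $N^{-6}$.

**Active levels.** Substitute $\tilde V$ in (4) and apply (2) twice. This gives $\mathcal Q[\tilde V]=\tilde Q$, where
$$\begin{aligned}\tilde Q=\nu\Big\{&C_j+E_j(u)+\tfrac{\beta h_j}2\big(1+\rho(a,u)+\nu\langle v_u,v_{w_j}\rangle\big)\\&+Z_j\,\ell_{j+1}(b)\,g(a,u)\big(\tfrac12+g_1\langle v_u,v_{w_j}\rangle\big)\Big\}.\end{aligned}\tag{5}$$
Choose $C_j$ to solve
$$(1-\nu)C_j=\nu\big(E_j(w_j)+\tfrac{\beta h_j}2(1+\nu)\big).$$
Since $\frac12+g_1=1/\nu$, the value of (5) at $u=w_j$ is exactly $\tilde V(j,a,b)$.

We next bound the margin of $w_j$ over the other actions. The last term of (5) is largest at $w_j$, because $0.41/\nu>0.59^2$. The remaining terms give a margin of at least
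$$\nu\Big(0.49\,c_j+\tfrac{\beta h_j}2(0.98\,\nu-0.04)\Big)\ge\frac{\beta(z_j+h_j)}{115}.$$
By (3), $z_j+h_j\ge\frac14\beta N^{-1/8}$. Activity also implies $\beta\ge\sin^2(3\omega/2)\ge\Delta^2/18\ge1/H$. Hence the margin is at least
$$\frac{N^{-1/8}}{460H^2}\ge N^{-1/2}.\tag{6}$$
The fixed-point residual on this level is therefore at most $\alpha Me^{-\sqrt N}\le N^{-6}$.

**Conclusion.** Contraction gives $\|V_\beta-\tilde V\|_\infty\le2N^{-6}$. It follows that $|Q_\beta-\tilde Q|\le2N^{-6}$ at all decision states. On every level, $\tilde Q$ is a constant plus a linear function of the features. The other states have one action and do not affect the seminorm. Assumption 1 thus holds, with error $4N^{-6}\le N^{-5}$.

At $\beta=1$ every level is active. Let $s^*=(L,1,\varnothing)$. By (6), any policy with $\pi(w_L|s^*)<\frac12$ has
$$V_1(s^*)-V_1^\pi(s^*)\ge\tfrac12\big(N^{-1/2}-4N^{-6}\big)-\alpha\log M>\frac1N.\tag{7}$$

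### B.4 Proof of Theorem 5.1

Draw the secrets independently and uniformly. Say that level $j$ is *disclosed* when a counter $\mathrm{Hint}(j,\cdot)$ first obtains a reading in $[j\omega,(j+1)\omega)$.

Consider a modified run in which the tests $u=w_j$ in branches 3 and 4 are answered negatively until level $j$ is disclosed. Nothing in this run depends on $w_j$ before that disclosure. Couple it to the true run using the same randomness. We bound three exceptional events in the modified run.

*The learner plays $w_j$ at level $j$ before its disclosure, for some $j$.* The runs coincide unless this happens. The level-$j$ actions played before disclosure are independent of $w_j$. Each decision is followed by another in the same rollout with probability at most $\frac12$, so the expected total number of decisions is at most $2n$. This event has probability at most $2n/M$.

*Level $L$ is never disclosed, but the output has $\pi(w_L|s^*)\ge\frac12$.* At most two actions can have probability at least $\frac12$. By the same independence, this event has probability at most $2/M$.

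*Some reading differs from the angle of its rollout's ratio by at least $\omega/2$.* A rollout contains at most one counter. By (3), this event has probability at most $2n\delta_1$.

Suppose that none of these events occurs and the learner succeeds. By (7), level $L$ was disclosed. For $j\ge2$, entering $\mathrm{Hint}(j,\cdot)$ requires a positive test at level $j-1$, which requires the earlier disclosure of that level. Each counter leads to the terminal state. Levels $1,\dots,L$ were therefore disclosed in this order, in distinct rollouts.

The rollout that disclosed level $j$ has angle in $\big((j-\frac12)\omega,(j+\frac32)\omega\big)$. Since $\pi/2=(L+2)\omega$, these rollouts show that the realized gap is less than $3\omega\le\Delta$.

The probability in the theorem is thus at most $(2n+2)/M+2n\delta_1$. Since $D\le3N^{1/8}$ and $\log M=\Omega(N^{1/3})$, we have $M\ge N^{D/1024}$. This proves the first claim.

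At ratios $0$ and $1$, the reading is $0$ or $\pi/2$, so no level is ever disclosed. The success probability is then at most $(2n+2)/M$. This proves the second claim. ∎

### B.5 Proof of Corollary 6.1

The upper bound is Theorem 4.1. Skipping or repeating stages cannot reduce the gap. So if $H\Delta^2\ge D_0$, Theorem 5.1 gives cost at least $N^{H\Delta^2/1024}/9$.

If $H\Delta^2<D_0$, a lower bound of $N^{\Omega(1)}$ suffices. Take one start state with $N$ terminating actions, and let $\alpha=1/N$. One hidden action pays $1$ in the environment, and all other rewards are zero. The class of all functions has a core set of size $N-1$ with $\kappa=2$. As in B.1, $n$ rollouts give success probability at most $(n+2)/N$. ∎

## Appendix C: Proof of Proposition 3.1

Fix $x\in[0,1]$, and put $r_0=\alpha/(48H^3)$ and $u=1/(12H)$. On the complex ball $\|E\|_\infty\le\alpha u$, define
$$\Phi(E)(s)=\alpha\log\sum_a\pi_{Q_x}(a|s)\,e^{E(s,a)/\alpha},$$
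using the principal branch. This map is holomorphic, and its Lipschitz constant is at most $e^u/(2-e^u)\le1+1/(4H)$.

For complex $|z|\le r_0$, let
$$\Psi_z(E)=z(T-\hat T)[r+\gamma V_x]+\gamma\big(T_x+z(T-\hat T)\big)\Phi(E).$$
Its Lipschitz constant is at most $(\gamma+2r_0)(1+1/(4H))\le1-1/(2H)$. Also, $\|\Psi_z(0)\|_\infty\le2Hr_0=\alpha u/(2H)$. Thus $\Psi_z$ is a contraction of the ball into itself.

Its iterates from zero converge uniformly to a fixed point $E_z$ that is holomorphic in $z$. For real $z$ with $x+z\in[0,1]$, the function $Q_x+E_z$ solves the soft Bellman equation of $T_{x+z}$. It therefore equals $Q_{x+z}$.

By Cauchy's estimates, the degree-$q$ Taylor polynomial of $E_z$ has uniform error at most $\alpha u\,2^{-q}$ for $|z|\le r_0/2$. Take $q=\lceil\log_2(1/\epsilon_0)\rceil$, and cover $[0,1]$ by $\lceil1/r_0\rceil$ such intervals. The functions $Q_x$ and the Taylor coefficients at their centers span the required class. ∎
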